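# How Slowly Can the Truncation Error Decay in Functional Deep Neural Network Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional deep neural network (FDNN) of Wang, Cao and Shang classifies a data function from its first $J$ principal component scores. Their rate $n^{-S_0}$, stated up to logarithms, requires the truncation error of the log density ratio to decay like $J^{-\varrho}$ with $\varrho\ge S_0/S_1$. We determine how far this requirement can be weakened. For bounded scores and a fixed Hölder radius, we find the minimax excess misclassification risk up to constants for every decay profile, and attain it without knowing the profile. Apart from one boundary case, the rate $n^{-S_0}$ holds if and only if the error is $O((\log J)^{-r^*})$ for an explicit $r^*$. In contrast, the polynomial requirement is necessary for rotation equivariant methods, such as dense networks trained by gradient descent, even when $J$ is selected from the data. We find the exact order of the risk for these methods too.

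**Key words and phrases:** Functional classification; Minimax excess misclassification risk; Modular structure; Rotation equivariance; Truncation error.

## 1 Introduction

A curve or an image has infinitely many principal component scores, and a classifier reads finitely many of them. The theory of functional classification therefore needs an assumption on what the unread scores contain.

Wang, Cao and Shang [20] introduced such an assumption for non-Gaussian data. At every level $J$, the log density ratio of the first $J$ scores is a composition of smooth functions of few variables, and it differs from the full log density ratio with probability at most a multiple of $\epsilon(J)$. Their rate for FDNN is $(\log^3n/n)^{S_0}$, where

$$S_0=\frac{1+\alpha}{2+\alpha+\kappa},\qquad S_1=\frac{\kappa}{2+\alpha+\kappa}.$$

Here $\alpha$ is the noise exponent and $\kappa$ is the largest ratio of intrinsic dimension to effective smoothness. Their tuning requires $\epsilon(J)\lesssim J^{-\varrho}$ with $\varrho\ge S_0/S_1=(1+\alpha)/\kappa$. This requirement becomes arbitrarily strong as the model becomes smoother. The multiclass extension [19] has a requirement of the same form. The theories for compositional classification of vectors [21, 23] involve no truncation.

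In this paper, we show that the decay one needs depends on how the classifier treats its inputs.

| Classifiers | The exponent $S_0$ is attainable exactly when |
|---|---|
| Rotation equivariant, with $J$ selected from the data | $\varrho\ge(1+\alpha)/\kappa$, for $\epsilon(J)\asymp J^{-\varrho}$ |
| Equivariant within dyadic blocks of scores | $\varrho\ge r^*$, for $\epsilon(J)\asymp J^{-\varrho}$ |
| All classifiers | $r\ge r^*$, for $\epsilon(J)\asymp(\log J)^{-r}$ |

The new threshold is

$$r^*=\max\Big\{\frac{\alpha}{\kappa},\frac{1+\alpha}{1+\kappa}\Big\}<\frac{1+\alpha}{\kappa}.$$

The last row follows from a formula for the minimax risk that holds for arbitrary $\epsilon$, with no logarithmic gap. The proof uses a particular feature of the model in [20]: each truncation depends on few scores, but these scores may change with $J$.

Section 2 describes the model and Section 3 the classifier. Section 4 states the results, Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

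## 2 Functional Bayes classifier and its truncations

Let $Y$ be uniform on $\{-1,1\}$, and let

$$X=\sum_{j\ge1}s_j\xi_j\psi_j$$

be a square integrable random function. As in the theory of [20], $(\psi_j)$ is a known Karhunen–Loève basis common to both classes. The scales $s_1\ge s_2\ge\dots>0$ are known and arbitrary. Thus the $\xi_j$ may be raw scores ($s_j=1$) or standardized scores. We assume $|\xi_j|\le1$. As in [20], no common bound is placed on the sum of their variances.

Write $\boldsymbol\xi_J=(\xi_1,\dots,\xi_J)$. Let $Q^*$ and $Q_J^*$ be the log density ratios between the classes for $X$ and for $\boldsymbol\xi_J$. Then

$$m:=\mathbb E[Y\mid X]=\tanh(Q^*/2),\qquad \mathbb E[Y\mid\boldsymbol\xi_J]=\tanh(Q_J^*/2).$$

The Bayes rule is $G^*=\operatorname{sgn}Q^*$, with $\operatorname{sgn}0=1$. A classifier $G$ has excess risk

$$\Delta(G)=\mathbb E\big[|m|\,\mathbb I\{G\ne G^*\}\big].$$

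Fix $q\ge0$, $K\ge1$ and vectors $\boldsymbol d,\boldsymbol t,\boldsymbol\beta$, and put $d_0=J$ and $d_{q+1}=1$. Let $\mathcal G_K(J)$ consist of the modular functions $g_q\circ\dots\circ g_0$ with $g_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}}$. Each component of $g_u$ is a locally $\beta_u$-Hölder function of at most $t_u$ arguments, with Hölder norm at most $K$ on $[-K,K]^{t_u}$. The norm is that of [14] and includes the supremum norm. Set

$$\beta_u^*=\beta_u\prod_{k>u}(\beta_k\wedge1),\qquad \kappa=\max_u\frac{t_u}{\beta_u^*}.$$

The bound on the scores and the common radius $K$ are additions to [20]. Some such restriction is needed for any uniform rate; see Section B.2.

## 3 A classifier with several truncation levels

FDNN selects one value of $J$. We instead start with a small value and let functions of more scores overrule the current decision where they are confident.

For $0<\delta\le1$, let $\mathcal N(J,\delta)$ be a smallest $\delta$-net of $\mathcal G_K(J)$ in the supremum norm on $[-1,1]^J$. Give each $f\in\mathcal N(J,\delta)$ the length

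$$\ell(f)=\log\big(4J^2|\mathcal N(J,\delta)|\big).$$

For fixed $\delta$, the sum of $e^{-\ell(f)}$ over all $J$ and $f$ is below $1/2$. A list $F=(f_0,\dots,f_k)$ of such functions defines $G_0=\operatorname{sgn}f_0$ and

$$G_l=\begin{cases}\operatorname{sgn}f_l,&|f_l|>2l\delta,\\ G_{l-1},&\text{otherwise,}\end{cases}\qquad 1\le l\le k. \tag{1}$$

Write $G_F=G_k$. Given $n$ independent observations, we construct $\widehat G^{MT}$ as follows.

- **Step 1.** Split the sample into two parts, the first of size $n_1=\lfloor n/2\rfloor$.

- **Step 2.** Take $\delta\in\{1,1/2,\dots,1/n\}$ and $\Lambda\in\{2^j\log n:0\le j\le n\}$. Among lists with $\ell(f_0)\le\Lambda$, minimize the error rate of $G_F$ on the first part plus
$$\operatorname{pen}(F)=8\sum_{l=1}^k\big(\sqrt{\widehat\pi_lu_l}+u_l\big),\qquad u_l=\frac{\Lambda+\ell(f_0)+\dots+\ell(f_l)}{n_1}.$$
Here $\widehat\pi_l$ is the fraction of the first part on which $G_l\ne G_{l-1}$. Call the result $\widehat G_{\delta,\Lambda}$, and use a constant classifier if no list is admissible.

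- **Step 3.** Choose the $\widehat G_{\delta,\Lambda}$ with the fewest errors on the second part.

The minimum in Step 2 exists, since only finitely many admissible lists have penalty at most one.

## 4 Minimax rates

We use the two regularity conditions of [20], without their polynomial restriction on $\epsilon$.

**Assumption 1** (Noise condition). For some $\alpha\ge0$ and all $x>0$, $\ \mathbb P(|m|\le x)\le C_0x^\alpha$.

**Assumption 2** (Truncation error). For all $J\ge J_0$ and $x>0$,

$$\mathbb P(|Q^*-Q_J^*|\ge x)\le\epsilon(J)\Gamma(x),$$

where $\epsilon$ decreases to zero and $\Gamma:[0,\infty)\to(0,\infty)$ is decreasing and integrable.

Letting $x\downarrow0$ gives

$$\mathbb P(Q^*\ne Q_J^*)\le\Gamma(0)\epsilon(J). \tag{2}$$

Let $\mathcal H$ be the class of laws satisfying both assumptions, with $Q_J^*\in\mathcal G_K(J)$ for every $J\ge1$. For $h\in\mathcal H$, write $\mathcal E_h(\widehat G)=\mathbb E\Delta(\widehat G)$. The minimax excess misclassification risk (MEMR) is $\inf_{\widehat G}\sup_{h\in\mathcal H}\mathcal E_h(\widehat G)$.

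The lower bounds require a nondegenerate class.

**Assumption 3.**

(a) $t_u\le\min(d_1,\dots,d_u)$ for $1\le u\le q$.

(b) $J_0\ge\max(3,t_0,\dots,t_q)$.

(c) $C_0$ exceeds a constant depending only on $q,\boldsymbol d,\boldsymbol t,\boldsymbol\beta,K,\alpha$.

Part (a) excludes bottlenecks, as in the lower bound of [14].

For $v>0$, define

$$J(v)=\min\{J\ge J_0:\epsilon(J)\le v\},\qquad H(v)=\log J(v),\qquad a_n(v)=1\wedge\sqrt{\frac{H(v)}{nv}},$$

and put

$$w_n=\sup\{v\le1:v\le a_n(v)^\alpha\},\qquad \Psi_n=\int_0^{w_n}a_n(v)\,dv .$$

On an event of probability $v$, the informative score may be any one of $J(v)$ candidates. It cannot be located if its margin is much below $a_n(v)$. The noise condition permits such an event up to $v=w_n$.

**Theorem 4.1.** *There are positive constants $C_1,C_2$, not depending on $n$, $J_0$ or $\epsilon(\cdot)$, such that for all $n\ge3$:*

*(i) under Assumption 3,*
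$$\inf_{\widehat G}\sup_{h\in\mathcal H}\mathcal E_h(\widehat G)\ge C_1\,(n^{-S_0}+\Psi_n);$$

*(ii)*
$$\sup_{h\in\mathcal H}\mathcal E_h(\widehat G^{MT})\le C_2\,(n^{-S_0}+\Psi_n).$$

The classifier uses none of $\epsilon,\Gamma,J_0,\alpha,C_0$. The lower bound of order $\Psi_n$ comes from laws in which each $Q_J^*$ is the same known $C^\infty$ function of a single score.

To evaluate the formula, put

$$e(r)=\min\Big\{\frac r{1+r},\ \frac{1+\alpha}{2+\alpha+\alpha/r}\Big\}.$$

**Corollary 4.2.** *Fix $J_0$ and $\epsilon$, and let Assumption 3 hold.*

*(i) If $\epsilon(J)\asymp(\log J)^{-r}$, the MEMR has order $n^{-S_0}+n^{-e(r)}$ for $r\ne1$, and order $n^{-S_0}+n^{-1/2}\log n$ for $r=1$.*

*(ii) If $\alpha\ne\kappa$, the MEMR is $O(n^{-S_0})$ if and only if $\epsilon(J)=O((\log J)^{-r^*})$.*

When $\alpha=\kappa$ we have $r^*=1$. Every $r>1$ then suffices, and $r=1$ loses exactly a factor $\log n$.

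Several ingredients have precedents. Minimization over a net gives rates without logarithms in fixed dimension [4, 23]. Together with the known cost of selecting among finitely many classifiers [9], that argument already handles polynomial $\epsilon$. The exponents in $e(r)$ are familiar from classes of decision sets with entropy exponent $1/r$ [2, 7, 11, 15]. Those results do not apply here, because Assumption 2 constrains only the true sequence $(Q_J^*)$, and the candidate decision sets can have infinite entropy. Our penalty follows the chaining bounds of [2, 3] and the square root penalty of [16], and (1) is a decision list in the sense of [13].

We next restrict the classifier. A possibly randomized rule based on $\boldsymbol\xi_J$ is *equivariant* if applying the same orthogonal matrix to its training and test inputs leaves the law of the resulting classifier unchanged. A network with a dense first layer, initialized with independent centered Gaussian weights of equal variance and trained by ordinary or stochastic gradient descent, has this property [10, 12]. This holds for any depth, width and loss.

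Fix $a>0$. Let $\mathcal S_n$ consist of the procedures that return one of at most $n^a$ prescribed equivariant rules, each with its own $J$. The selection may use all the data in any way. This includes the data-splitting selection of [20], applied to polynomially many such networks.

Let $\mathcal B_n$ consist of the rules that may use all scores, but are equivariant under rotations within each block $\{2^k+1,\dots,2^{k+1}\}$. Put $\theta=(1+\alpha)/(2+\alpha)$.

**Theorem 4.3.** *Let Assumption 3 hold, let $\max_ut_u\ge2$, and fix $J_0$ and $\epsilon(J)\asymp J^{-\varrho}$ with $\varrho>0$. As $n\to\infty$:*

*(i)*
$$\inf_{\widehat G\in\mathcal S_n}\sup_{h\in\mathcal H}\mathcal E_h(\widehat G)\asymp n^{-S_0}+\Big(\frac{\log n}{n}\Big)^{\theta\varrho/(\theta+\varrho)};$$

*(ii)*
$$\inf_{\widehat G\in\mathcal B_n}\sup_{h\in\mathcal H}\mathcal E_h(\widehat G)=n^{-\min\{S_0,\,e(\varrho)\}+o(1)}.$$

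We have $\theta\varrho/(\theta+\varrho)\ge S_0$ exactly when $\varrho\ge S_0/S_1$. Thus the condition of [20] cannot be weakened within $\mathcal S_n$, and at equality the unavoidable loss is $(\log n)^{S_0}$. Part (ii) shows that combining truncation levels can be polynomially better than selecting one, even if the selection is made by an oracle.

The weakness of equivariant methods on sparse targets goes back to [12, 22]; see [10] for networks and [6] for recent results on logistic models. We use the orthogonal design idea of [22] and the idea of storing several bits in one coefficient [5]. The additional difficulty is to find a single law in $\mathcal H$ that defeats all candidate truncation levels at once.

## 5 Examples

### 5.1 A moving active score

Let $R$ be a positive integer variable with $0<\mathbb P(R>J)\le\Gamma(1)\epsilon(J)$ for all $J$, and let $B$ be an independent fair sign. Section B.1 gives a smooth function $g$ and scores, uncorrelated within each class, such that

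$$g(\xi_j)=B\,\mathbb I\{R\le j\}.$$

Take $s_j=1/j$ and $Q^*=c_0B$, with $c_0$ as in that section. Then $Q_J^*=c_0g(\xi_J)$ for every $J$. Each truncation uses one score, yet $Q^*$ is not a function of finitely many scores. So the modular condition does not confine the difference between the populations to a fixed finite set of variables.

### 5.2 Critical logarithmic decay

Let $\epsilon(J)\asymp1/\log J$ and $\alpha\ge\kappa$. The MEMR has order $n^{-1/2}\log n$. If $Q_J^*$ changes only a bounded number of times as $J$ grows, our classifier has risk $O(n^{-1/2})$, by Remark A.3. The movement of the active scores therefore affects the order of the risk.

### 5.3 Polynomial decay

Let $q=0$, $t_0=2$, $\beta_0=4$ and $\alpha=1$. Then $S_0=4/7$ and $r^*=2$, while [20] requires $\varrho\ge4$. For $\varrho=1/2$, the best exponents are $2/7$ in $\mathcal S_n$, $1/3$ in $\mathcal B_n$, and $4/7$ without restriction. The last remains attainable when $\epsilon(J)=(\log J)^{-2}$.

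## 6 Conclusion

The polynomial truncation condition in the FDNN theory is sharp for selecting among rotation equivariant classifiers. For unrestricted classifiers it can be replaced by a logarithmic condition, and Theorem 4.1 gives the cost of every slower decay.

These are information bounds for a known basis, bounded scores and a fixed radius. Our classifier uses exhaustive search, over exponentially many scores when the decay is logarithmic. Theorem 4.3 does not cover training methods that single out coordinates, such as those with an active entrywise constraint on the first layer.

## Appendix A: Upper bounds

Constants $c,C$ and those implicit in $\lesssim$ have the dependence allowed in the theorem being proved.

### A.1 Two lemmas

**Lemma A.1.** *We have $\log|\mathcal N(J,\delta)|\lesssim\delta^{-\kappa}+\log J$. Let $\Pi$ clip each coordinate to $[-1,1]$. On the ball $\|z\|_2\le\sqrt J$, the functions $z\mapsto g(\Pi Oz)$, with $g\in\mathcal G_K(J)$ and $O$ orthogonal, have a $\delta$-net of log cardinality $\lesssim\delta^{-\kappa}+J\log(2J/\delta)$.*

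*Proof.* There are at most $CJ^{t_0d_1}$ choices of arguments for the components. A $\beta$-Hölder ball on a $t$-dimensional cube has $\eta$-entropy $O(\eta^{-t/\beta})$ in the supremum norm [8], [17, Theorem 2.7.1]. An error $\eta\le1$ in layer $u$ causes output error $O(\eta^{\beta_u^*/\beta_u})$. Taking $\eta=c\delta^{\beta_u/\beta_u^*}$ proves the first claim.

For the second claim, at most $t_0d_1$ rows of $O$ matter, and $g$ is uniformly Hölder with exponent $\bar\beta=\prod_u(\beta_u\wedge1)$. Approximate each relevant row within Euclidean distance $c\delta^{1/\bar\beta}/\sqrt J$. ∎

**Lemma A.2.** *For $\Lambda\ge\log n$ and every fixed list $F$ with $\ell(f_0)\le\Lambda$,*

$$\mathbb E\Delta(\widehat G_{\delta,\Lambda})\lesssim\Delta(G_F)+\mathbb E\operatorname{pen}(F)+(\Lambda/n)^\theta. \tag{3}$$

*An empirical risk minimizer $\widehat G$ over a finite set $\mathcal C$, based on at least $n/3$ observations, satisfies*

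$$\mathbb E\Delta(\widehat G)\lesssim\min_{G\in\mathcal C}\Delta(G)+\big(\log(n|\mathcal C|)/n\big)^\theta. \tag{4}$$

*Proof.* We may assume $\Lambda\le n$. Assumption 1 gives $\mathbb P(G\ne G^*)\le C_0x^\alpha+\Delta(G)/x$ for every $x>0$, so $\mathbb P(G\ne G^*)\lesssim\Delta(G)^{\alpha/(1+\alpha)}$. By Young's inequality,

$$2\sqrt{u\,\mathbb P(G\ne G^*)}\le\tfrac12\Delta(G)+Cu^\theta,\qquad u>0. \tag{5}$$

We use Bernstein's inequality in the following form. An average of $n_1$ independent copies of a variable in $[-1,1]$ with second moment $\pi$ deviates from its mean by more than $\sqrt{2\pi u}+u$ with probability at most $2e^{-n_1u}$.

For each list $(f_0,\dots,f_l)$ with $l\ge1$, apply this with $u=u_l$ to the loss difference of $G_l$ and $G_{l-1}$, and to their disagreement indicator. Both have second moment $\pi_l=\mathbb P(G_l\ne G_{l-1})$. Apply it also, with $u=2\Lambda/n_1$, to the loss difference of $G_0$ and $G^*$ for each of the at most $e^\Lambda$ admissible $f_0$. The sum of $\exp(-\sum_j\ell(f_j))$ over all lists is below one. Hence all these bounds hold with probability at least $1-6/n$.

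On that event, $\sqrt{\pi_l}\le\sqrt{\widehat\pi_l}+2\sqrt{u_l}$. Write $\widehat\Delta$ for the empirical excess risk. Every admissible list satisfies

$$|\widehat\Delta(G_F)-\Delta(G_F)|\le2\sqrt{\frac{\Lambda}{n_1}\mathbb P(G_0\ne G^*)}+\frac{2\Lambda}{n_1}+\sum_{l=1}^k\big(\sqrt{2\pi_lu_l}+u_l\big).$$

Now $\mathbb P(G_0\ne G^*)\le\mathbb P(G_F\ne G^*)+\sum_l\pi_l$ and $\Lambda/n_1\le u_l$. By (5), the right side is at most

$$\tfrac12\Delta(G_F)+\operatorname{pen}(F)+C(\Lambda/n)^\theta .$$

Apply this bound to the minimizing list and to $F$, and take expectations, to obtain (3). The same argument with lists of length one and $\Lambda=\log(n|\mathcal C|)$ gives (4). ∎

### A.2 Proof of Theorem 4.1(ii)

It suffices to consider large $n$. Put $\delta=1/\lceil n^{1/(2+\alpha+\kappa)}\rceil$ and $r_n=n^{-S_0}+\Psi_n$. Then $\delta^{1+\alpha}\asymp n^{-S_0}$ and $\delta^{-\kappa}/n\asymp\delta^{2+\alpha}$.

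*Choice of levels.* The function $a_n$ is nonincreasing. If $w_n>\delta^\alpha$, then $a_n>\delta$ on $(0,w_n)$. Hence, in every case,

$$\delta w_n\le\delta^{1+\alpha}+\Psi_n\lesssim r_n. \tag{6}$$

Let $v_l=2^{1-l}w_n$ for $l\ge0$. By definition, $a_n(v_0)^\alpha<v_0$. If $H(v_0)>nv_0$, then $v_0>1$ and $\Psi_n>1/2$, and there is nothing to prove.

Otherwise, let $k$ be the largest index with $H(v_k)\le nv_k$. Since $H\ge1$, we have $2^k\le2n$. Also $a_n=1$ on $(0,v_{k+1}]$. Therefore

$$v_k\le2\Psi_n,\qquad \sum_{l=0}^k\sqrt{\frac{v_lH(v_l)}n}=\sum_{l=0}^kv_la_n(v_l)\le2\int_0^{2w_n}a_n\le4\Psi_n. \tag{7}$$

Let $J_l=J(v_l)$, choose $f_l\in\mathcal N(J_l,\delta)$ within $\delta$ of $Q_{J_l}^*$, and set $F=(f_0,\dots,f_k)$. Lemma A.1 gives

$$\ell(f_l)\lesssim\delta^{-\kappa}+H(v_l). \tag{8}$$

Choose $\Lambda\asymp\delta^{-\kappa}+H(v_0)$ in the grid with $\Lambda\ge\ell(f_0)$. Since $a_n(v_0)^\alpha<v_0$,

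$$\big(H(v_0)/n\big)^\theta=\big(v_0a_n(v_0)^2\big)^\theta\le v_0a_n(v_0).$$

Thus $(\Lambda/n)^\theta\lesssim r_n$.

*Risk of the list.* Let $E_l=\{Q_{J_l}^*\ne Q^*\}$, so that $\mathbb P(E_l)\le\Gamma(0)v_l$ by (2). Outside $E_l$, an overruling at level $l\ge1$ gives the Bayes label.

If no $E_l$ occurs, then $G_F=G^*$ whenever $|Q^*|>\delta$. If the last one to occur is $E_l$ with $l<k$, then $G_F=G^*$ whenever $|Q^*|>(2l+3)\delta$. Using $|m|\le|Q^*|$, (6) and (7),

$$\Delta(G_F)\lesssim\delta^{1+\alpha}+\delta\sum_{l<k}(2l+3)v_l+v_k\lesssim r_n .$$

*Penalty of the list.* Outside $E_{l-1}\cup E_l$ we have $|f_l-f_{l-1}|\le2\delta$. There, $|f_l|>2l\delta$ implies that $f_{l-1}$ has the same sign and exceeds $2(l-1)\delta$ in absolute value. Hence $G_l=G_{l-1}$ outside $E_{l-1}\cup E_l$, and $\pi_l\lesssim v_l$. This is the purpose of the increasing thresholds in (1).

Put $x_j=\delta^{2+\alpha}+H(v_j)/n$, so that $u_l\lesssim\sum_{j\le l}x_j$. Jensen's inequality and the geometric decay of $v_l$ give

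$$\mathbb E\operatorname{pen}(F)\lesssim\sum_{j=0}^k\sqrt{v_jx_j}+\sum_{j=0}^k(k-j+1)x_j .$$

The terms from $\delta^{2+\alpha}$ contribute at most a multiple of

$$\sqrt{(\delta v_0)\,\delta^{1+\alpha}}+(k+1)^2\delta^{2+\alpha}\lesssim r_n .$$

For the other terms, $H(v_j)/n\le v_k=2^{j-k}v_j$, so

$$H(v_j)/n\le2^{(j-k)/2}\sqrt{v_jH(v_j)/n}.$$

By (7), they contribute $O(\Psi_n)$.

Now (3) gives $\mathbb E\Delta(\widehat G_{\delta,\Lambda})\lesssim r_n$. Apply (4) to Step 3, conditionally on the first part of the sample. The added term is $O((\log n/n)^\theta)=O(n^{-S_0})$. ∎

**Remark A.3.** Suppose the sequence $(Q_J^*)$ changes at most $s$ times. Delete each $f_l$, $l\ge1$, for which $Q_{J_l}^*=Q_{J_{l-1}}^*$ almost surely. The bound $\pi_l\lesssim v_l$ still holds at the retained levels, and the sums have at most $s+1$ terms. The proof then gives the bound $C_s\{n^{-S_0}+\sup_{v\le w_n}va_n(v)\}$.

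### A.3 Upper bounds in Theorem 4.3

Any rule becomes equivariant if its training and test inputs are first multiplied by the same Haar distributed orthogonal matrix. After this rotation, $Q_J^*$ belongs to the second class in Lemma A.1.

For (i), minimize the empirical risk over the signs of a $\delta$-net of that class, with $\delta$ as above. By (2) and (4), the risk is at most a multiple of

$$n^{-S_0}+J^{-\varrho}+\big(J\log(nJ)/n\big)^\theta .$$

Take $J\asymp(n/\log n)^{\theta/(\theta+\varrho)}$.

For (ii), rotate each block independently. Run the procedure of Section 3 with the second nets of Lemma A.1, rounding $J$ up to a power of two. Section A.2 used only (8) and the fact that $H\ge1$ is nonincreasing. It therefore applies with $H(v)=J(v)\log(nJ(v))$. This is $O(v^{-1/\varrho}\log n)$ on $[1/n,1]$. The calculation in Appendix C, with $n/\log n$ in place of $n$, finishes the proof. ∎

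## Appendix B: Lower bounds

### B.1 Constructing members of $\mathcal H$

*Scores.* Let $(U_1,\dots,U_N)\in[0,1]^N$ have a density. With fair signs $e_j,e_j'$ independent of each other and of everything else, put

$$\xi_j=e_j\sqrt{\tfrac12+\tfrac18e_j'(1+U_j)} .$$

These scores have a joint density. In each class they are centered and uncorrelated, with variance $1/2$. Moreover $U_j=\chi(\xi_j)$, where $\chi$ is a fixed smooth compactly supported function equal to $8|x^2-1/2|-1$ on the range of the scores.

We complete any finite family of scores by independent centered uniform variables whose variances are small, decreasing and summable. The covariance eigenvalues are then positive and nonincreasing in both classes.

*Symbols.* There are disjoint intervals $I_b\subset[0,1]$, indexed by $b\in\{0\}\cup\{\pm2^{-i}:i\ge0\}$, and a smooth function $\varphi$ equal to $b$ on $I_b$. To construct it, place flat-topped bumps of heights $\pm2^{-i}$ on disjoint intervals of length $c(i+1)^{-2}$. Their sum converges with all derivatives.

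A score *encodes* a random symbol $A_j$ if $U_j$ is drawn uniformly from $I_{A_j}$, independently given the symbols. Then $A_j=g(\xi_j)$ with $g=\varphi\circ\chi$.

*Modularity.* Let $\phi$ be a function of at most $t_u$ scores, with $\beta_u$-Hölder norm bounded by a constant. For a sufficiently small constant $c_0\in(0,1]$, the class $\mathcal G_K(J)$ contains both

$$c_0\phi\qquad\text{and}\qquad c_0\operatorname{sgn}(\phi)|\phi|^{\beta_u^*/\beta_u}. \tag{9}$$

Indeed, Assumption 3(a) lets the layers before $u$ transmit the arguments through maps $x\mapsto cx$. Layer $u$ undoes this scaling and applies a small multiple of $\phi$. Each later layer $k$ applies $x\mapsto cx$ in the first case, and $x\mapsto c\operatorname{sgn}(x)|x|^{\beta_k\wedge1}$ in the second.

*The assumptions.* In each construction we specify the law of the scores and set $Q^*=c_0\widetilde Q$. The variable $\widetilde Q$ is symmetric, so $Y$ is uniform. It also satisfies

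$$|\widetilde Q|\le1,\qquad \mathbb P(|\widetilde Q|\le y)\le(2y)^\alpha\quad(y>0). \tag{10}$$

Since $|m|\ge c_0|\widetilde Q|/4$, Assumption 1 holds if $C_0\ge(8/c_0)^\alpha$. We will always have $|Q^*-Q_J^*|\le1$. Assumption 2 then follows from

$$\mathbb P(Q^*\ne Q_J^*)\le\Gamma(1)\epsilon(J),\qquad J\ge J_0. \tag{11}$$

The next lemma is a high-probability form of Assouad's hypercube argument.

**Lemma B.1.** *Consider laws indexed by $\sigma\in\{\pm1\}^M$, with a common covariate distribution. Let $D_1,\dots,D_M$ be disjoint events of probability $w/M$. Suppose $m_\sigma=\mu\sigma_iS$ on $D_i$, where $\mu>0$ and $S$ is a fixed sign-valued function, and that $m_\sigma$ does not depend on $\sigma$ elsewhere. If $nw\mu^2\le M/16$ and $\sigma$ is uniform, every classifier satisfies*

$$\mathbb P\{\Delta(\widehat G)\le w\mu/4\}\le e^{-M/32}.$$

*Proof.* Let $b_i\in[-1,1]$ be the mean of $\widehat GS$ on $D_i$. Then

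$$\Delta(\widehat G)\ge\frac{w\mu}2\Big(1-\frac1M\sum_i\sigma_ib_i\Big).$$

Under the reference law with fair labels on $\bigcup_iD_i$, the $b_i$ are independent of $\sigma$. By Hoeffding's inequality, the event $\sum_i\sigma_ib_i\ge M/2$ then has probability at most $e^{-M/8}$. The likelihood ratio of the sample has second moment $(1+w\mu^2)^n\le e^{M/16}$. Apply the Cauchy–Schwarz inequality. ∎

### B.2 The term $n^{-S_0}$

We adapt the bump constructions of [4, 14]. Choose $u$ attaining $\kappa$, and put $t=t_u$, $\delta=n^{-1/(2+\alpha+\kappa)}$ and $\eta=\delta^{1/\beta_u^*}$.

In the half of $[0,1]^t$ where $U_t<1/2$, place one fixed cube and $M\asymp\eta^{-t}=\delta^{-\kappa}$ further disjoint cubes of side $c\eta$. Let $\phi_\sigma$ have a smooth flat-topped bump on each cube, with height $1$ on the fixed cube and $\sigma_i\eta^{\beta_u}$ on the $i$th small cube. Extend it to be odd under $U_t\mapsto1-U_t$. Its $\beta_u$-Hölder norm is bounded, also after composition with $\chi$.

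Give $U$ a density that is invariant under this reflection and supported on the flat tops. Each reflected pair of small cubes receives mass $w/M$, where $w=c\delta^\alpha$. Define $Q^*$ by the second expression in (9). Then $|\widetilde Q|\in\{\delta,1\}$ and (10) holds.

By symmetry, $Q_J^*=0$ for $J<t$, and $Q_J^*=Q^*$ for $J\ge t$. So these laws belong to $\mathcal H$. For small $c$, Lemma B.1 gives risk $\gtrsim w\delta\asymp n^{-S_0}$.

Without a common radius, all bumps could have height one and $M$ could be arbitrarily large. The same lemma would then bound the MEMR away from zero.

### B.3 The term $\Psi_n$

*Choice of levels.* Put $y_l=2^{-l}w_n$ for $l\ge1$. Then $y_l\le a_n(y_l)^\alpha$ and

$$\Psi_n\le\sum_{l\ge1}y_la_n(y_l).$$

If some terms have $H(y_l)<32$, then $y_1\le(32/(ny_1))^{\alpha/2}$. Those terms sum to $O(\sqrt{y_1/n})=O(n^{-\theta})$.

Among the other indices, retain the first. Then repeatedly retain the first index at which $H$ is at least twice its last retained value. From a retained index $l$ until the next one, the $l'$th term is at most $\sqrt2\,2^{-(l'-l)/2}$ times the $l$th.

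Keeping finitely many retained terms, we obtain $v_1,\dots,v_{k^*}$ such that, with $H_k=H(v_k)$,

$$v_{k+1}\le v_k/2,\qquad H_{k+1}\ge2H_k,\qquad H_1\ge32,\qquad v_k\le a_n(v_k)^\alpha,$$

and

$$\Psi_n\lesssim n^{-S_0}+\sum_{k=1}^{k^*}v_ka_n(v_k). \tag{12}$$

By Section B.2, it remains to bound the MEMR below by a multiple of the last sum. We may assume that it is nonempty.

*A tree of scores.* Let $c_1=\min\{1/32,\Gamma(1)/2\}$. Let $R\in\{0,\dots,k^*\}$ satisfy $p_k:=\mathbb P(R=k)=c_1v_k$ for $k\ge1$. Put $\gamma_0=1$, and let $\gamma_k$ be the power of two in $(a_n(v_k)/2,\,a_n(v_k)]$.

Take a rooted tree of depth $k^*$ in which every node at depth $k-1$ has $M_k=\lfloor e^{H_k/4}\rfloor$ children. Give the nodes independent fair signs $B_\nu$, independent of $R$. Write $\nu|k$ for the ancestor of $\nu$ at depth $k$. Each node $\nu$ has one score, which encodes

$$A_\nu=\begin{cases}\gamma_RB_{\nu|R},&R\le\operatorname{depth}(\nu),\\0,&\text{otherwise.}\end{cases}$$

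List the scores in order of depth. The number of nodes of depth at most $k\ge1$ is at most

$$2M_1\cdots M_k\le2e^{H_k/2}\le J(v_k). \tag{13}$$

The hypotheses are indexed by the leaves $\omega$, with $Q^*=c_0A_\omega$. They share the same law of $X$, and $R$ is a function of $X$.

*Membership in $\mathcal H$.* Suppose the first $J$ scores include $\omega|k$ but not $\omega|(k+1)$. We claim that

$$Q_J^*=c_0A_{\omega|k}. \tag{14}$$

The event $\{R\le k\}=\{A_{\omega|k}\ne0\}$ is observed, and on it $A_\omega=A_{\omega|k}$. On $\{R=i\}$ with $i>k$, the sign of $A_\omega$ is $B_{\omega|i}$. This sign enters only the scores of $\omega|i$ and its descendants, none of which is among the first $J$. So the conditional mean of $Y$ is zero on $\{R>k\}$, which proves (14).

Once $\omega$ is included, $Q_J^*=Q^*$. Thus every $Q_J^*$ equals $c_0g(\xi_j)$ for some $j\le J$, and it is modular by (9).

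In the situation of (14), inequality (13) gives $J<J(v_{k+1})$. If $J\ge J_0$, it follows that $\epsilon(J)>v_{k+1}$, and

$$\mathbb P(Q^*\ne Q_J^*)=\mathbb P(R>k)\le2c_1v_{k+1}\le\Gamma(1)\epsilon(J).$$

This is (11).

For (10), let $y<1$ and let $k\ge1$ be the first index with $\gamma_k\le y$, if there is one. Then

$$\mathbb P(\gamma_R\le y)\le2c_1v_k\le a_n(v_k)^\alpha\le(2y)^\alpha .$$

*Each level contributes.* Let $\omega$ be uniform. Fix $k\ge1$ and condition on $\omega|(k-1)$. Write $\mu_i=\tanh(c_0\gamma_i/2)$.

Let $\mathbb P_0$ be the sample law obtained by making the labels fair on $\{R\ge k\}$. It does not depend on the rest of $\omega$. For a child $\nu$ of $\omega|(k-1)$, let $L_\nu$ be the likelihood ratio of the sample with respect to $\mathbb P_0$, averaged over the leaves below $\nu$.

Suppose two such leaves have their last common ancestor at depth $j\ge k$. Distinct signs $B$ are orthogonal, so the $\mathbb P_0$-inner product of their likelihood ratios is

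$$\Big(1+\sum_{i=k}^jp_i\mu_i^2\Big)^n\le\exp\Big(c_1\sum_{i=k}^jH_i\Big)\le e^{H_j/16}.$$

For two independent uniform leaves below $\nu$, a given depth $j>k$ has probability at most $1/M_j$. Therefore

$$\mathbb E_0L_\nu^2\le e^{H_k/16}+\sum_{j>k}2e^{-3H_j/16}\le2e^{H_k/16}.$$

This calculation over overlapping paths is in the spirit of [1]. It accounts for all the information that deeper levels give about level $k$.

For an arbitrary classifier, put

$$b_\nu=\mathbb E\big[\widehat G(X)B_\nu\mid R=k,\widehat G\big].$$

Bessel's inequality gives $\sum_\nu b_\nu^2\le1$, the sum being over the $M_k$ children. By Cauchy–Schwarz,

$$\frac1{M_k}\sum_\nu\mathbb E_0[L_\nu b_\nu]\le\Big(\frac{2e^{H_k/16}}{M_k}\Big)^{1/2}\le\frac12 .$$

When $\omega|k=\nu$, the part of $\Delta(\widehat G)$ incurred on $\{R=k\}$ equals $p_k\mu_k(1-b_\nu)/2$. Its average over $\omega$ and the sample is thus at least

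$$p_k\mu_k/4\gtrsim v_ka_n(v_k).$$

The same prior serves every $k$, and the events $\{R=k\}$ are disjoint. Summing over $k$ and using (12) proves Theorem 4.1(i). ∎

### B.4 Lower bounds in Theorem 4.3

The term $n^{-S_0}$ follows from Section B.2. For the other terms, choose $u$ with $t_u\ge2$. The construction has integer parameters $N,N',k\ge1$, masses $w,w'\le1/4$ and a margin $\delta\le1$, subject to

$$w\le\delta^\alpha,\qquad \delta\,(k2^{k-1})^{\lceil\beta_u\rceil}\le1. \tag{15}$$

The hypotheses are indexed by arrays $\sigma=(\sigma_{il})$ of signs, with $1\le i\le N$ and $0\le l<k$.

*An isotropic block.* Let $I$ and $L$ be uniform on $\{1,\dots,N\}$ and $\{0,\dots,k-1\}$. Let $T$ take each of $\pm1$ with probability $1/6$ and each of $\pm1/2$ with probability $1/3$. Let $\zeta$ be uniform on a centered ball in $\mathbb R^N$ of radius $c/(k2^k)\le1/7$. Take these four variables to be independent, and set

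$$Z=\tfrac17\sqrt N\,T\,2^{-L/k}\,\boldsymbol e_I+\zeta,$$

where $\boldsymbol e_i$ is the $i$th coordinate vector. For small $c$, the vector $Z$ determines $(I,L,T)$. It is centered, and its covariance is $\lambda$ times the identity, with $1/392\le\lambda\le1/3$.

Define $S=T$ if $|T|=1$, and $S=-2T$ otherwise. Then $\mathbb ES=\mathbb E[ST]=\mathbb E[ST^2]=0$. Consequently,

$$S\sigma_{IL}\ \text{ is orthogonal to every polynomial in }Z\text{ of degree at most two.} \tag{16}$$

*One direction carries all the signs.* Encode the $i$th row of $\sigma$ as an integer $n_i\in\{0,\dots,2^k-1\}$. Put

$$\vartheta_i=2^{-n_i/(k2^k)}\in(1/2,1],\qquad \boldsymbol b=\vartheta/\|\vartheta\|_2 .$$

As $(T,L,n_I)$ ranges over its possible values, the numbers $T2^{-L/k}\vartheta_I$ are separated by at least a constant times $1/(k2^k)$. Also $\sqrt N/\|\vartheta\|_2\in[1,2]$. If the radius of $\zeta$ is small enough, flat-topped bumps therefore give a smooth $f_\sigma$ with

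$$f_\sigma(\boldsymbol b^\top Z)=S\sigma_{IL},\qquad \|f_\sigma^{(j)}\|_\infty\le C_j(k2^k)^j .$$

By (15), $\delta f_\sigma$ has bounded $\beta_u$-Hölder norm.

There is an orthogonal matrix $O_\sigma$ with first row $\boldsymbol b$ and all entries at most $6/\sqrt N$ in absolute value. To see this, start from the discrete cosine basis. Its first vector is $\boldsymbol b_0=N^{-1/2}(1,\dots,1)$, and its entries are bounded by $\sqrt{2/N}$. Apply to each basis vector the orthogonal map

$$x\mapsto2\langle x,\boldsymbol v\rangle\boldsymbol v-x,\qquad \boldsymbol v=\frac{\boldsymbol b+\boldsymbol b_0}{\|\boldsymbol b+\boldsymbol b_0\|_2}.$$

This sends $\boldsymbol b_0$ to $\boldsymbol b$, and $\|\boldsymbol v\|_\infty\le3/\sqrt{2N}$ gives the entry bound. In particular, $O_\sigma Z\in[-1,1]^N$.

*The law.* Independently of $Z$, take a fair sign $B$ and an independent $R\in\{0,1,2\}$ with probabilities $1-w-w'$, $w$ and $w'$. Define:

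| | $R=0$ | $R=1$ | $R=2$ |
|---|---|---|---|
| $A$ | $B$ | $1/2$ | $0$ |
| $A'$ | $B$ | $1/2$ | $B$ |
| $Q^*/c_0$ | $B$ | $\delta S\sigma_{IL}$ | $B$ |

The scores are arranged as follows.

- The score $\xi_1$ encodes $A$.
- The scores $\xi_2,\dots,\xi_{N'}$, if any, are independent centered uniform variables of variance $\lambda$.
- The next $N$ scores are $O_\sigma Z$.
- The score $\xi_{N'+N+1}$ is $\sqrt{2\lambda}$ times a score encoding $A'$.

By (16) and the independent signs in the encodings, all scores are centered and uncorrelated in each class. Their variances are $1/2,\lambda,\dots,\lambda$.

Let $P_1,P_2$ be polynomials that agree on $\{0,\pm1,1/2\}$ with $x\,\mathbb I\{x\ne1/2\}$ and $\mathbb I\{x=1/2\}$, respectively. Then

$$\frac{Q_J^*}{c_0}=\begin{cases}P_1(A),&J\le N',\\ P_1(A)+P_2(A)\,\delta f_\sigma(\xi_{N'+1}),&N'<J\le N'+N,\\ P_1(A')+P_2(A')\,\delta f_\sigma(\xi_{N'+1}),&J>N'+N.\end{cases}$$

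Each expression is a function of at most two scores with bounded $\beta_u$-Hölder norm, so (9) applies. Condition (10) follows from (15). In the three ranges, $\mathbb P(Q^*\ne Q_J^*)$ equals $w+w'$, $w'$ and $0$.

Now consider a rule that is equivariant under rotations of the block $\{N'+1,\dots,N'+N\}$. Its excess risk has the same distribution when $O_\sigma Z$ is replaced by $Z$. After this replacement, the covariate law does not depend on $\sigma$. Apply Lemma B.1 to the $Nk$ events $\{R=1,I=i,L=l\}$. If $nw\delta^2\le Nk/16$ and $\sigma$ is uniform, we obtain

$$\mathbb P\{\Delta(\widehat G)\le c_0w\delta/16\}\le e^{-Nk/32}. \tag{17}$$

*Proof of (i).* Take

$$N'=1,\qquad N=\big\lceil(n/\log n)^{\theta/(\theta+\varrho)}\big\rceil,\qquad \delta=(N\log n/n)^{1/(2+\alpha)}.$$

Since $\delta$ is polynomially small, (15) permits $k=\lceil c\log n\rceil$. Set $w=c'\delta^\alpha$ and $w'=c'\epsilon(N+1)$. For small $c'$ we have $nw\delta^2\le Nk/16$, and (11) holds because $J_0>N'$.

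A candidate with $J\le N+1$ has no information about $B$ on $\{R=2\}$. Its excess risk is at least $w'\tanh(c_0/2)/2$ for every training sample. A candidate with $J>N+1$ satisfies (17).

Since $n^ae^{-Nk/32}\to0$, with probability tending to one all candidates simultaneously have excess risk at least

$$c\min\{w',w\delta\}\asymp(\log n/n)^{\theta\varrho/(\theta+\varrho)} .$$

The same is then true of the selected candidate.

*Proof of (ii).* Take $k=1$ and $w'=0$, and let $N'=N$ be a power of two. Choose

$$\delta=n^{-1/(2+\alpha+\alpha/\varrho)},\quad N\asymp\delta^{-\alpha/\varrho}\qquad\text{if }\varrho\ge1,$$

$$\delta=1,\quad N\asymp n^{1/(1+\varrho)}\qquad\text{if }\varrho<1 .$$

With $w=cN^{-\varrho}$ and $c$ small, conditions (11) and (15) hold, and $nw\delta^2\le N/16$. By (17), the expected excess risk is at least a multiple of $w\delta\asymp n^{-e(\varrho)}$. ∎

## Appendix C: Proof of Corollary 4.2

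If $H(v)\asymp v^{-1/r}$ on $(0,1]$, then

$$a_n(v)\asymp1\wedge n^{-1/2}v^{-(1+1/r)/2},\qquad w_n\asymp n^{-\alpha/(2+\alpha+\alpha/r)} .$$

The two expressions for $a_n$ meet at $v_*=n^{-r/(1+r)}$, which is polynomially smaller than $w_n$. Hence

$$\Psi_n\asymp v_*+n^{-1/2}\int_{v_*}^{w_n}v^{-(1+1/r)/2}\,dv .$$

This has order $n^{-e(r)}$ for $r\ne1$, and order $n^{-1/2}\log n$ for $r=1$. Part (i) follows.

For (ii), we have $e(r^*)=S_0$, and $r^*\ne1$ because $\alpha\ne\kappa$. The stated decay is equivalent to $H(v)=O(v^{-1/r^*})$. It is sufficient because $\Psi_n$ is monotone in $H$.

Conversely, suppose $D(v):=H(v)v^{1/r^*}\to\infty$ along a sequence $v\to0$.

- If $\alpha<\kappa$, then $r^*=(1+\alpha)/(1+\kappa)$. Take $n=\lfloor H(v)/v\rfloor$. Then $a_n(v)=1$, so $\Psi_n\ge v$.
- If $\alpha>\kappa$, then $r^*=\alpha/\kappa$. Take $n=\lfloor H(v)v^{-1-2/\alpha}\rfloor$. Then $a_n(v)\ge v^{1/\alpha}$, so $\Psi_n\ge v^{1+1/\alpha}$.

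In both cases $n^{S_0}\Psi_n\gtrsim D(v)^{S_0}\to\infty$. Theorem 4.1(i) completes the proof. ∎
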